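# Exact convergence rates for a family of parameter choice rules in Tikhonov regularization and the limits of their improvement

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J20, 47A52

**Keywords:** Ill-posed problem; Tikhonov regularization; Parameter choice; Inexact noise level; Convergence rate; Lower bound

## Abstract

We study Tikhonov regularization of linear ill-posed problems with a compact operator. Hämarik, Palm and Raus introduced rules that take the largest solution of an equation $d(\alpha)=b\delta^{2/3}$, and proved convergence even if the noise level $\delta$ is underestimated by a bounded factor. We find the exact worst-case convergence rate of these rules for nonzero solutions of smoothness $0<p<2$. None of them is order-optimal, and some are slower than the a priori choice $\alpha=\delta^{2/3}$.

We then consider all deterministic rules that see the data only through scalar products of the vectors they compute. Such a rule may make $\delta^{-\nu-o(1)}$ applications of $A$, $A^*$ and Tikhonov resolvents, and may search below the returned parameter by a factor $\delta^{-\ell-o(1)}$. Suppose that the singular values are sufficiently dense, and that either the rule uses the data only through the normal equation or the equation is inconsistent. Then the best simultaneously attainable rate exponents are exactly
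$$\min\Big\{r,\ \frac p{p+1},\ \frac{p\,(2-r+\nu+\ell/2)}{p+2}\Big\},\qquad 0<r\le\frac23 .$$

## 1. Introduction

Let $A:H\to F$ be a compact linear operator with infinite-dimensional range between real Hilbert spaces. We consider the equation
$$Au=f,\qquad f=Au_*+z,\quad u_*\perp\mathcal N(A),\quad z\in\mathcal N(A^*).\tag{1}$$
It is consistent if $z=0$; otherwise $u_*$ is its least squares solution. We are given noisy data $\tilde f$ and a supposed noise level $\delta$. The Tikhonov approximation is
$$u_\alpha=(\alpha I+A^*A)^{-1}A^*\tilde f,\qquad\alpha>0 .$$
Put $X_p=\mathcal R((A^*A)^{p/2})\setminus\{0\}$. For $u_*\in X_p$, $0<p\le2$, and $\|\tilde f-f\|\le\delta$, the optimal order of the error is $\delta^{p/(p+1)}$ (see [2]).

Denote $D_\alpha=AA^*(\alpha I+AA^*)^{-1}$ and $B_\alpha=(I-D_\alpha)^{1/2}$. Three types of rules for choosing $\alpha$ are relevant here.

(1) *Rules based on the residual.* The modified discrepancy principle [3,4] and the monotone error rule [5] are order-optimal for all $p\in(0,2]$ if $z=0$ and $\|\tilde f-f\|\le\delta$ (see [6]). They can fail if the noise level is underestimated.

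(2) *Rules taking the smallest solution.* Hämarik, Palm and Raus [1] introduced a family of rules and analysed its subfamily
$$d(\alpha):=\kappa_\alpha^{2k+1-s}\,\frac{\|D_\alpha^kB_\alpha(Au_\alpha-\tilde f)\|^2}{\|D_\alpha^{3s/4}B_\alpha(Au_\alpha-\tilde f)\|^{4/3}}=b\delta^{2/3},\qquad\kappa_\alpha=1+\frac\alpha{\|A\|^2}.\tag{2}$$
Throughout, $s\ge0$, $k>s/2$ and $b>0$. Eq. (2) may have several solutions. For the smallest one and $k\le3s/4$, an optimal error estimate is given in [1, Theorem 5], under conditions on $b$ and on the size of that solution. To find it, [1] recommends searching down to parameters of order $\delta^2$.

(3) *Rules taking the largest solution.* We denote by R$'(k,s)$ the rule that takes for $\alpha(\delta)$ the largest solution of (2). Its *grid version* fixes $\tau\in(0,1)$ and takes the first of the points $\|A\|^2\tau^i$, $i=0,1,\dots$, at which $d(\alpha)\le b\delta^{2/3}$. Up to a power of $\kappa_\alpha$, the case $k=3s/4$ is rule R1$'$ of Raus [7]. The experiments in [1] favour $s=2/3$ with $k=2$ or $k=8$.

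Rules of the third type need no deep search, and they tolerate an inexact noise level.

**Theorem 1** ([1, Theorem 4]). *Let $z=0$ and let $\alpha(\delta)$ be chosen by rule R$'(k,s)$. If $\|\tilde f-f\|/\delta$ remains bounded as $\delta\to0$, then $u_{\alpha(\delta)}\to u_*$.*

We ask how far this theorem can be improved. Theorem 2 below shows that the exact rate of R$'(k,s)$ on $X_p$, $0<p<2$, is $\delta^\gamma$ with
$$\gamma=\gamma_{k,s}(p)=\frac{p\,(3+2k)}{3(p+1+2k)+(4k-3s)_+(2-p)}<\frac p{p+1},\tag{3}$$
where $y_+=\max\{y,0\}$. This holds for every operator $A$ as above, with $z=0$ required if $s=0$.

Theorems 3 and 4 determine how much of this loss can be removed by changing the rule. They give all rates attainable in the classes of rules defined in Section 2. The lower bound assumes a density condition on the singular values and, if $z=0$, that the rule uses only $A^*\tilde f$. Under these assumptions we obtain the following.

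- Among rules with $\delta^{-o(1)}$ operations and look-ahead factor $\delta^{-o(1)}$ that have the rate $\delta^{2/3}$ on $X_2$, the best exponent on $X_p$, $p<2$, is $4p/(3(p+2))$. Rule R$'(1/2,2/3)$ attains it.
- With $\delta^{-\nu-o(1)}$ operations and look-ahead factor $\delta^{-\ell-o(1)}$, order-optimality for all $p\in(0,2]$ is possible if and only if $\ell+2\nu\ge4/3$.

Related rules for an approximately known noise level are studied in [7–9], and the convergence theorem of [7] allows $z\ne0$. Bauer [10] analysed a similar early stopping version of the balancing principle and warned about solutions with large frequency gaps.

The closest lower bound known to us is due to Blanchard, Hoffmann and Reiß [11]. They showed that early stopping of the truncated singular value decomposition under white noise cannot adapt to smoothness without the residual, and adapts only in a limited range with it; see also [12]. We borrow their idea of hiding a part of the solution beyond the stopping point. In their setting the computed coefficients do not depend on the hidden part. A Tikhonov approximation depends on all components of the data, so here the hidden part must be cancelled exactly by noise. We do this by matching moments, a device familiar from lower bounds for Krylov methods [13]. To our knowledge, the exponent (3) and Theorems 3 and 4 are new.

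Section 2 defines the classes of rules and Section 3 contains auxiliary results. The family (2) is treated in Section 4 and general rules in Section 5. Section 6 compares the rates.

## 2. Motivation and definition of the classes of rules

Let $(\sigma_j,v_j,w_j)$ be a singular system of $A$, with $Av_j=\sigma_jw_j$ and $\sigma_1\ge\sigma_2\ge\dots>0$. Put $\lambda_j=\sigma_j^2$. Let $X_{\rm fin}$ be the set of nonzero finite linear combinations of the $v_j$. It is contained in every $X_p$.

We regard $A$ and $z$ as fixed. For a rule R we put
$$E(u_*,\delta)=\sup_{\|\tilde f-f\|\le\delta}\|u_{\alpha(\delta)}-u_*\|,$$
$$r_{\rm R}[u_*]=\sup\{\gamma:\ E(u_*,\delta)=O(\delta^\gamma)\},\qquad r_{\rm R}(p)=\inf_{u_*\in X_p}r_{\rm R}[u_*].$$
Note that the constants in $O(\delta^\gamma)$ may depend on $u_*$ in any way. Our lower bounds for the error therefore concern fixed solutions, which do not change with $\delta$.

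The following informal computation explains the results. Take $k=1/2$ and a component $\sigma_j^pv_j$ of the solution with $t=\lambda_j\ll\alpha$. It adds about $t^{p+2}/\alpha$ to the numerator in (2), so it goes unnoticed if $t^{p+2}\le\delta^2\alpha$. If the rest of the solution is smooth, the search ends at $\alpha\approx\delta^{2/3}$. The error may then be $t^{p/2}\approx\delta^{4p/(3(p+2))}$.

One might hope to detect such a component by a better function $d$, by more iterations, or by combining values at different parameters. The next definition allows all of this.

**Definition 1.** A *computable rule* starts from the vector $\tilde f$ and performs finitely many *operations*. An operation applies one of the operators
$$A,\quad A^*,\quad(\beta I+A^*A)^{-1},\quad(\beta I+AA^*)^{-1}\qquad(\beta>0)$$
to a linear combination of the vectors obtained so far. Each decision of the rule is an arbitrary deterministic function of $A$, of $\delta$ and of the scalar products between these vectors. The last operation computes the returned approximation $u_\alpha$, so $\alpha$ is one of the parameters $\beta$ used.

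The rule is *residual-free* if its first operation computes $A^*\tilde f$ and it makes no other use of $\tilde f$.

**Definition 2.** Let $\nu,\ell\ge0$. A computable rule belongs to the class $\mathcal C(\nu,\ell)$ if there is a function $\psi(\delta)=\delta^{-o(1)}\ge1$ such that, for all small $\delta$ and all data,

- it performs at most $\psi(\delta)\delta^{-\nu}$ operations, and
- every parameter $\beta$ that it uses satisfies $\alpha/\beta\le\psi(\delta)\delta^{-\ell}$, where $\alpha$ is the returned parameter.

We write $\omega=\nu+\ell/2$.

The parameters $\beta$ may be chosen adaptively and in any order, and no continuity of the decisions is assumed. Rules that expand $\tilde f$ in singular vectors are not covered.

For a positive integer $c$ we have
$$\|D_\alpha^{c/2}B_\alpha(Au_\alpha-\tilde f)\|^2=\alpha^3\big\langle(A^*A)^{c-1}(\alpha I+A^*A)^{-c-3}A^*\tilde f,\ A^*\tilde f\big\rangle .$$
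Hence, if $2k$ and $3s/2$ are positive integers, the grid version of R$'(k,s)$ is a residual-free rule in $\mathcal C(0,0)$. Here we end the search at the latest when $\alpha\le\delta^2$. By Lemma 2 below, this safeguard has no effect for $u_*\in X_p$ and small $\delta$.

## 3. Estimates of the function $d(\alpha)$ and auxiliary results

For $g\in F$ and $c\ge0$ put $m_c(\alpha,g)=\|D_\alpha^{c/2}B_\alpha^3g\|^2$. Since $Au_\alpha-\tilde f=-B_\alpha^2\tilde f$,
$$d(\alpha)^3=\kappa_\alpha^{3(2k+1-s)}\,\frac{m_{2k}(\alpha,\tilde f)^3}{m_{3s/2}(\alpha,\tilde f)^2}.\tag{4}$$
For exact data we also need negative indices. Put
$$M_c(\alpha)=\sum_jx_j^c(1-x_j)^3\lambda_j\langle u_*,v_j\rangle^2,\qquad x_j=\frac{\lambda_j}{\alpha+\lambda_j}.$$
If $c>0$, or if $c=0$ and $z=0$, then $M_c(\alpha)=m_c(\alpha,f)$, and so
$$\big|m_c(\alpha,\tilde f)^{1/2}-M_c(\alpha)^{1/2}\big|\le m_c(\alpha,\tilde f-f)^{1/2}\le\|\tilde f-f\|.\tag{5}$$
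By Hölder's inequality, $m_c$ and $M_c$ are logarithmically convex in $c$.

Let $u_\alpha^+$ be the Tikhonov approximation for the data $f$, and let $e(\alpha)=\|u_\alpha^+-u_*\|$. Then
$$\|u_\alpha-u_*\|\le e(\alpha)+\frac{\|\tilde f-f\|}{2\sqrt\alpha}.\tag{6}$$
Below, $C$ and $c_0$ denote positive constants, not always the same, that are independent of $\alpha$, $\delta$ and $\tilde f$.

**Lemma 1.** *Let $u_*=(A^*A)^{p/2}v\ne0$, $\|v\|=\rho$, $0<p\le2$. Then $e(\alpha)\le\rho\alpha^{p/2}$ and*
$$M_c(\alpha)\le\rho^2\alpha^{p+1}\qquad(c\ge-1-p),\tag{7}$$
$$e(\alpha)^2\le C\big(\alpha^cM_c(\alpha)\big)^{p/(p+1+c)}\qquad(c>0),\tag{8}$$
$$\alpha^3\le CM_c(\alpha)\qquad(c\ge0,\ \alpha\le\lambda_1).\tag{9}$$

**Proof.** We have $\lambda_j(1-x_j)=\alpha x_j$. Therefore
$$M_c(\alpha)=\alpha^{p+1}\sum_jx_j^{c+p+1}(1-x_j)^{2-p}\langle v,v_j\rangle^2,\qquad M_{-1}(\alpha)=\alpha\,e(\alpha)^2 .$$
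This gives (7) and the first bound for $e(\alpha)$.

Let $\zeta=p/(p+1+c)$. Then $-1=\zeta c+(1-\zeta)(-1-p)$, so
$$\alpha\,e(\alpha)^2\le M_c(\alpha)^\zeta(\rho^2\alpha^{p+1})^{1-\zeta}.$$
As $(p+1)(1-\zeta)-1=\zeta c$, we get (8).

For (9), keep one nonzero term of the sum defining $M_c$ and use $x_j\ge\lambda_j/(2\lambda_1)$ and $1-x_j\ge\alpha/(2\lambda_1)$. □

**Lemma 2.** *Let $u_*$ be as in Lemma 1, let $s>0$ or $z=0$, and let $\|\tilde f-f\|\le K\delta$ with a fixed $K$. For small $\delta$, both versions of rule R$'(k,s)$ are well defined and*
$$c_0\delta^{2/(p+1)}\le\alpha(\delta)\le\lambda_1 .$$

**Proof.** Fix $j$ with $\langle u_*,v_j\rangle\ne0$. For small $\delta$ we have $|\langle\tilde f,w_j\rangle|\ge c_0$, so $d$ is well defined and continuous. For $\alpha\ge\lambda_1$,
$$m_{2k}(\alpha,\tilde f)\ge c_0\alpha^{-2k},\qquad m_{3s/2}(\alpha,\tilde f)\le C\alpha^{-3s/2},\qquad\kappa_\alpha\ge\alpha/\lambda_1 .$$
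Thus $d(\alpha)\ge c_0\alpha>b\delta^{2/3}$ for all $\alpha\ge\lambda_1$ if $\delta$ is small. It remains to find a grid point $\alpha\ge c_0\delta^{2/(p+1)}$ with $d(\alpha)\le b\delta^{2/3}$.

Put $c=6k-3s>0$. As in [1, Lemma 1], logarithmic convexity gives $m_{2k}^3\le m_{3s/2}^2\,m_c$. By (4), (5) and (7),
$$d(\alpha)^3\le C_1\big(\alpha^{p+1}+m_c(\alpha,\tilde f-f)\big),\qquad\alpha\le\lambda_1 .$$
We have $x_j^c(1-x_j)^3\le\min\{(\lambda_j/\alpha)^c,(\alpha/\lambda_j)^3\}$. The sum of this expression over all grid points $\alpha$ is at most a constant $C_2$ independent of $j$. So among any $J$ grid points there is one with $m_c(\alpha,\tilde f-f)\le C_2K^2\delta^2/J$.

Fix $J$ with $C_1C_2K^2/J\le b^3/2$, and take the $J$ largest grid points satisfying $C_1\alpha^{p+1}\le b^3\delta^2/2$. One of them has the required properties. □

The next lemma is a standard gliding hump argument. It turns bad examples that depend on $\delta$ into one fixed solution.

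**Lemma 3.** *Let a rule, a number $p>0$ and a positive function $\varphi$ be given. Suppose that for all $u\in X_{\rm fin}$ and $\varepsilon\in(0,1)$ there are $\delta\in(0,\varepsilon)$, an index $j$ and $g\in F$ such that, with $u'=u+\varepsilon\sigma_j^pv_j$,*

- *$\|g-Au'-z\|\le\delta/2$, and*
- *the approximation returned for the data $(g,\delta)$ has distance at least $2\varphi(\delta)$ from $u'$.*

*Then there are $u_*\in X_p$ and $\delta_i\to0$ with $E(u_*,\delta_i)\ge\varphi(\delta_i)$.*

**Proof.** Start with $u^0=\sigma_1^pv_1$. At step $i$, apply the assumption to $u^{i-1}$ and a number $\varepsilon_i\le4^{-i}$. This gives $\delta_i$, $j_i$, $g_i$ and $u^i=u'$. We take $\varepsilon_i$ so small that
$$\varepsilon_i\sigma_1^p\le2^{-i}\min\{\varphi(\delta_l),\ \delta_l/(2\sigma_1)\}\qquad\text{for all }1\le l<i .$$
Since $\sum\varepsilon_i<1$, the elements $u^i$ are nonzero and converge to $u_*=(A^*A)^{p/2}(v_1+\sum_i\varepsilon_iv_{j_i})\in X_p$. Moreover $\|u_*-u^i\|\le\min\{\varphi(\delta_i),\delta_i/(2\sigma_1)\}$. Hence $\|g_i-f\|\le\delta_i$, and the error for the data $(g_i,\delta_i)$ is at least $\varphi(\delta_i)$. □

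## 4. Exact convergence rates of the family of rules

**Theorem 2.** *Let $s\ge0$, $k>s/2$, $b>0$, and let $z=0$ if $s=0$. Let $\alpha(\delta)$ be chosen by rule R$'(k,s)$ or by its grid version, and let $\gamma=\gamma_{k,s}(p)$ be given by the formula in (3).*

(a) *If $u_*\in X_p$, $0<p\le2$, and $\|\tilde f-f\|\le K\delta$ with a fixed $K$, then $\|u_{\alpha(\delta)}-u_*\|\le C\delta^\gamma$ for all small $\delta$.*

(b) *If $0<p<2$, then for every positive function $\chi$ with $\chi(\delta)\to0$ as $\delta\to0$ there are $u_*\in X_p$ and $\delta_i\to0$ such that $E(u_*,\delta_i)\ge\chi(\delta_i)\delta_i^\gamma$.*

**Proof.** (a) Write $\alpha=\alpha(\delta)$ and $G=M_{2k}(\alpha)$. From $d(\alpha)\le b\delta^{2/3}$, (4) and (5) we get
$$G^3\le C\big(\delta^2M_{3s/2}(\alpha)^2+\delta^6\big).\tag{10}$$
By Lemma 2 and (9), $\alpha\le CG^{1/3}$.

If $4k\le3s$, then $M_{3s/2}(\alpha)\le G$, and (10) gives $G\le C\delta^2$.

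If $4k>3s$, put $\zeta=(2k-3s/2)/(p+1+2k)$. Then $3s/2=(1-\zeta)2k+\zeta(-1-p)$, and by (7)
$$M_{3s/2}(\alpha)\le G^{1-\zeta}(\rho^2\alpha^{p+1})^\zeta\le CG^{1-\zeta(2-p)/3}.$$
Now (10) shows that $G\le C\delta^2$ or $G^{1+2\zeta(2-p)/3}\le C\delta^2$.

Thus in all cases
$$G\le C\delta^{2\eta},\qquad\eta=\frac{3(p+1+2k)}{3(p+1+2k)+(4k-3s)_+(2-p)}\le1 .$$
Using (8) and $\alpha\le CG^{1/3}$, we obtain
$$e(\alpha)^2\le CG^{\frac{p(3+2k)}{3(p+1+2k)}}\le C\delta^{2\gamma}.$$
By Lemma 2, the second term of (6) is at most $C\delta^{p/(p+1)}$. Finally,
$$3(p+1+2k)-(3+2k)(p+1)=2k(2-p),$$
so $\gamma\le p/(p+1)$, with strict inequality for $p<2$. This proves (a).

(b) We verify the assumption of Lemma 3. Fix $u\in X_{\rm fin}$ and $\varepsilon\in(0,1)$. For large $j$ put $t=\lambda_j$, $u'=u+\varepsilon t^{p/2}v_j$ and $g=Au'+z$. The sign $\asymp$ denotes two-sided estimates with constants independent of $j$.

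Choose a grid point $\alpha\asymp t^{(p+1+2k)/(3+2k)}$. Then
$$t/\alpha\asymp t^{(2-p)/(3+2k)}\to0,\qquad t^{p+1}(t/\alpha)^{2k}\asymp\alpha^3 .$$
For $c=2k$ and $c=3s/2$ it follows that
$$m_c(\alpha,g)\asymp\alpha^3+t^{p+1}(t/\alpha)^c\asymp\alpha^3\big(1+(t/\alpha)^{c-2k}\big).$$
By (4), for the data $g$,
$$d(\alpha)^3\asymp\alpha^3(t/\alpha)^{(4k-3s)_+}\asymp t^{p/\gamma}.$$
Define $\delta$ by $d(\alpha)=b\delta^{2/3}$. Then $\delta^\gamma\asymp t^{p/2}$, and both versions of the rule return $\alpha(\delta)\ge\alpha\ge t$. Therefore
$$\langle u'-u_{\alpha(\delta)},v_j\rangle=\varepsilon t^{p/2}\frac{\alpha(\delta)}{\alpha(\delta)+t}\ge\frac\varepsilon2t^{p/2}\ge2\chi(\delta)\delta^\gamma$$
for large $j$. Lemma 3 with $\varphi(\delta)=\chi(\delta)\delta^\gamma$ completes the proof. □

Note that the loss in (b) occurs with a correct bound $\|\tilde f-f\|\le\delta$, and that the exponent does not depend on $b$.

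## 5. Best possible convergence rates

For the lower bound we assume that
$$\sigma_j\le\sigma_{j+1}\big(1+C\sigma_{j+1}^\theta\big)\quad\text{for all }j,\qquad\text{with some }\theta>0,\ \theta\ge6\nu.\tag{S}$$
The inequality for $\sigma_j$ holds with $\theta=1/c$ if $\sigma_j=j^{-c}$, and with $\theta=1$ for the integration operator on $L^2(0,1)$. For $\nu=0$ every $\theta>0$ is sufficient. Exponentially decreasing singular values are excluded.

Under (S), for small $y$ the interval $[y,y(1+Cy^\theta)]$ contains a singular value, namely the last $\sigma_j\ge y$. In particular, $[y,2y]$ contains some $\lambda_j$ for every small $y$.

Put
$$\Gamma_{r,\omega}(p)=\min\Big\{r,\ \frac p{p+1},\ \frac{p\,(2-r+\omega)}{p+2}\Big\}.$$

**Theorem 3.** *Let (S) hold and let ${\rm R}\in\mathcal C(\nu,\ell)$. Suppose that R is residual-free or that $z\ne0$. Then there is $r\in(0,2/3]$ such that*
$$r_{\rm R}(p)\le\Gamma_{r,\omega}(p)\qquad\text{for all }p>0 .$$

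Note that $z$ is fixed, so the rule may even know the minimal residual $\|z\|$.

The proof uses two lemmas. The first gives an extrapolation formula for rational functions. Its weights are bounded independently of the degree, and its nodes do not depend on the positions of the poles.

**Lemma 4.** *Let $n\ge1$, $N=2n+1$, $\beta>0$ and $h=\beta/(4N^2)$. Let*
$$\xi_i=hy_i^2,\qquad i\le y_i\le i+\frac1{4N},\qquad i=1,\dots,N,$$
*and $0<t<h$. Let $\Pi(\lambda)=\prod_l(\lambda+\beta_l)^2$, where the product has at most $n$ factors and all $\beta_l\ge\beta$. Then there are numbers $a_i$ with $|a_i|\le5$ such that*
$$\frac{P(t)}{\Pi(t)}=\sum_{i=1}^Na_i\frac{P(\xi_i)}{\Pi(\xi_i)}\qquad\text{for all polynomials $P$ of degree at most }2n.\tag{11}$$

**Proof.** Let $L_i$ be the Lagrange basis polynomials for the nodes $\xi_i$. Then (11) holds with $a_i=L_i(t)\Pi(\xi_i)/\Pi(t)$. Since $0<t<\xi_1$,
$$|L_i(t)|\le\prod_{l\ne i}\frac{y_l^2}{|y_l-y_i|(y_l+y_i)}\le\frac{(1+\frac1{4N})^{2N}}{(1-\frac1{4N})^N}\prod_{l\ne i}\frac{l^2}{|l-i|(l+i)} .$$
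The first factor on the right is at most $\frac43\exp(\frac12)<\frac52$. The last product equals
$$\frac{2(N!)^2}{(N-i)!\,(N+i)!}=2\prod_{l=1}^i\Big(1-\frac{2l-1}{N+l}\Big)\le2\exp\Big(-\frac{i^2}{2N}\Big).$$
On the other hand, $\xi_i\le2hi^2$ gives
$$\frac{\Pi(\xi_i)}{\Pi(t)}\le\Big(1+\frac{\xi_i}\beta\Big)^{2n}\le\exp\Big(\frac{2Nhi^2}\beta\Big)=\exp\Big(\frac{i^2}{2N}\Big).$$
Hence $|a_i|\le5$. □

The second lemma shows that a rule either amplifies the noise or overlooks a component of the solution.

**Lemma 5.** *Let the assumptions of Theorem 3 hold. Let $a>2/3$, $p>0$, $(a+2\omega)(p+1)<2$, $u\in X_{\rm fin}$ and $\varepsilon\in(0,1)$. For every small $\delta$ there is an index $j$ with*
$$\lambda_j=\delta^{(2+a+2\omega)/(p+2)+o(1)}$$
*such that at least one of the following statements holds.*

(i) *$E(u,\delta)\ge\delta^{1-a/2}/(12\psi(\delta))$.*

(ii) *For $u'=u+\varepsilon\sigma_j^pv_j$ there is $g'$ with $\|g'-Au'-z\|\le\delta/2$ such that the approximation returned for $(g',\delta)$ has distance at least $\varepsilon\sigma_j^p/2$ from $u'$.*

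**Proof.** *Step 1: the first data.* Put
$$n=\lceil\psi(\delta)\delta^{-\nu}\rceil,\qquad N=2n+1,\qquad\beta=\delta^{a+\ell},\qquad h=\frac\beta{4N^2}=\delta^{a+2\omega+o(1)} .$$
For $i\le N$, the interval $[i\sqrt h,(i+\frac1{4N})\sqrt h]$ lies below $\delta^{a/2}$. Its relative length is at least $1/(4N^2)=\delta^{2\nu+o(1)}$. Since $a\theta/2>2\nu$, condition (S) shows that for small $\delta$ each of these intervals contains a singular value. So we can choose the nodes $\xi_i$ of Lemma 4 among the eigenvalues of $AA^*$. They lie in $[h,\beta/2]$.

Choose two more eigenvalues,
$$\lambda_{j_*}\in[\delta^a,2\delta^a],\qquad t=\lambda_j\in[T/2,T],\quad\text{where }T=\Big(\frac{\delta^2h}{320}\Big)^{1/(p+2)} .$$
Because $(a+2\omega)(p+1)<2$, we have $t<h$ for small $\delta$. All chosen eigenvalues are thus distinct. For small $\delta$ they also differ from those occurring in $u$.

Let $w^{(i)}$ be a vector of the system $(w_l)$ with eigenvalue $\xi_i$, and put
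$$g=Au+z+\frac\delta4w_{j_*}+\sum_{i=1}^N\frac\delta{8i}\,w^{(i)} .$$
Then $\|g-Au-z\|\le\delta$. Run the rule on $(g,\delta)$, and let $\alpha$ be the returned parameter.

Suppose that this run uses a parameter smaller than $\beta$. Then $\alpha\le\psi(\delta)\delta^a$ by Definition 2, and
$$\langle u_\alpha-u,v_{j_*}\rangle=\frac\delta4\,\frac{\sigma_{j_*}}{\alpha+\lambda_{j_*}}\ge\frac{\delta^{1-a/2}}{12\psi(\delta)} .$$
So (i) holds. From now on suppose that all parameters $\beta_l$ of the run, listed with repetitions, are at least $\beta$.

*Step 2: what the rule has seen.* Put $\Pi_0(\lambda)=\prod_l(\lambda+\beta_l)$ and $\Pi=\Pi_0^2$. Every vector of the run has the form $q(AA^*)g$ or $A^*q(AA^*)g$ with a rational function $q$. When these functions are written over the product of the factors $\lambda+\beta_l$ used so far, one operation raises the largest degree of the numerators by at most one. Hence $q=P/\Pi_0$ with $\deg P\le n$.

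Consequently each scalar product seen by the rule has the form
$$\langle\Phi(AA^*)g,g\rangle,\qquad\Phi=P/\Pi,\quad\deg P\le2n+1.\tag{12}$$
If the rule is residual-free, then in addition $\Phi(0)=0$.

*Step 3: the second data.* Take the numbers $a_i$ of Lemma 4 for this $\Pi$, and put
$$\mu=\varepsilon^2t^{p+1},\qquad\Delta_i=-\frac{\mu ta_i}{\xi_i}.$$
By the choice of $t$,
$$|\Delta_i|\le\frac{5t^{p+2}}{hi^2}\le\frac{\delta^2}{64i^2}.$$

If $z=0$, put $z'=0$. Otherwise let $z'$ be the positive multiple of $z$ with $\|z'\|^2=\|z\|^2-\mu-\sum_i\Delta_i$. Since $\mu\le\delta^{2(p+1)/(p+2)}=o(\delta)$, this vector exists for small $\delta$, and
$$\|z'-z\|\le\frac{\mu+\sum_i|\Delta_i|}{\|z\|}\le\frac\delta4 .$$
Define
$$g'=Au'+z'+\frac\delta4w_{j_*}+\sum_{i=1}^N\Big(\frac{\delta^2}{64i^2}+\Delta_i\Big)^{1/2}w^{(i)} .$$
As $\sum i^{-2}<2$, we have $\|g'-Au'-z\|^2\le3\delta^2/16<\delta^2/4$.

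*Step 4: the two runs coincide.* For $\Phi$ as in (12),
$$\langle\Phi(AA^*)g',g'\rangle-\langle\Phi(AA^*)g,g\rangle=\mu\Phi(t)+\sum_i\Delta_i\Phi(\xi_i)+\big(\|z'\|^2-\|z\|^2\big)\Phi(0).\tag{13}$$
Since $\deg\Pi\le2n$, we can write $\Phi(\lambda)=\Phi(0)+\lambda P_1(\lambda)/\Pi(\lambda)$ with $\deg P_1\le2n$. By (11), the second summand contributes to (13) the amount
$$\mu t\Big(\frac{P_1(t)}{\Pi(t)}-\sum_ia_i\frac{P_1(\xi_i)}{\Pi(\xi_i)}\Big)=0 .$$
If $z\ne0$, the constant $\Phi(0)$ contributes zero by the choice of $z'$. If $z=0$, the rule is residual-free and $\Phi(0)=0$.

Thus (13) vanishes for every scalar product seen in the first run. By induction over the operations, the rule makes the same decisions for $g'$ as for $g$. In particular it returns the same parameter $\alpha\ge\beta>t$. For the data $g'$ we get
$$\langle u'-u_\alpha,v_j\rangle=\varepsilon\sigma_j^p\,\frac\alpha{\alpha+t}\ge\frac\varepsilon2\sigma_j^p,$$
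which is (ii). □

**Proof of Theorem 3.** Put $r=\inf\{r_{\rm R}[u]:u\in X_{\rm fin}\}$. Then $r_{\rm R}(p)\le r$ for all $p$. If $r\le0$, the assertion holds with any number from $(0,2/3]$ in place of $r$. So let $r>0$.

First we show that $r\le2/3$. Take $u_*=v_1$ and $\tilde f=f+\delta w_j$ with $\lambda_j\in[\delta^{2/3},2\delta^{2/3}]$. If $\alpha\le\delta^{2/3}$, the error in the direction $v_j$ is at least $\delta^{2/3}/3$. Otherwise the error in the direction $v_1$ is $\alpha/(\alpha+\lambda_1)\ge c_0\delta^{2/3}$.

Next we show that $r_{\rm R}(p)\le p/(p+1)$. We may assume that $r>p/(p+1)$. Given $u\in X_{\rm fin}$ and $\varepsilon\in(0,1)$, take a large $j$ and put
$$\delta=\sigma_j^{p+1},\qquad u'=u+\varepsilon\sigma_j^pv_j,\qquad g=Au'+z .$$
Then $\|g-Au-z\|\le\delta$, so the returned approximation is within $o(\delta^{p/(p+1)})$ of $u$. Its distance from $u'$ is therefore at least $\varepsilon\delta^{p/(p+1)}/2$. Lemma 3 with $\varphi(\delta)=\delta^\gamma$ gives $r_{\rm R}(p)\le\gamma$ for every $\gamma>p/(p+1)$.

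It remains to prove the third bound when it is smaller than the second, that is, when $(1-r+\omega)(p+1)<1$. Choose $a>2(1-r)\ge2/3$ with $(a+2\omega)(p+1)<2$. Every $u\in X_{\rm fin}$ has $r_{\rm R}[u]\ge r>1-a/2$. So statement (i) of Lemma 5 fails for small $\delta$, and (ii) holds. Lemma 3 with $\varphi(\delta)=\delta^\gamma$ gives
$$r_{\rm R}(p)\le\gamma\qquad\text{for every }\gamma>\frac{p\,(2+a+2\omega)}{2(p+2)} .$$
Letting $a$ decrease to $2(1-r)$ completes the proof. □

We now show that the bound is attained. Condition (S) is not needed for this.

**Theorem 4.** *For all $\nu,\ell\ge0$ and $r\in(0,2/3]$ there is a residual-free rule in $\mathcal C(\nu,\ell)$ such that, for all $A$ and $z$ as in (1), all $p>0$ and all $u_*\in X_p$,*
$$E(u_*,\delta)=O\big(\delta^{\Gamma_{r,\omega}(p)}\big).$$

**Proof.** *The rule.* Put
$$\alpha_i=2^{-i}\delta^{2(1-r)},\qquad\beta_0=\alpha_0\delta^\ell,\qquad h=\alpha_0\delta^{2\omega},$$
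and let $J$ be the last index with $\alpha_J\ge h$. We use the function of rule R1$'$ with $k=1/2$,
$$d_1(\alpha)=m_1(\alpha,\tilde f)^{1/2}=\alpha^{3/2}\|(\alpha I+A^*A)^{-2}A^*\tilde f\| .$$
If $\alpha_i\ge\beta_0$ or $i>J$, put $\tilde d_i=d_1(\alpha_i)$.

For the other indices we approximate the resolvent at $\alpha_i$ by Chebyshev iteration, preconditioned with the resolvent at $\beta_0$. Let $\epsilon=\alpha_i/\beta_0\in[\delta^{2\nu},1)$ and $n=\lceil\epsilon^{-1/2}\rceil$. With the Chebyshev polynomial $T_n$, define a polynomial $S$ by
$$1-yS(y)=T_n\Big(\frac{1+\epsilon-2y}{1-\epsilon}\Big)\Big/\,T_n\Big(\frac{1+\epsilon}{1-\epsilon}\Big).$$
Since $T_n(1+x)\ge1+n^2x$ for $x\ge0$, we have $|1-yS(y)|\le1/2$ on $[\epsilon,1]$. Hence the function
$$q(\lambda)=\frac1{\beta_0+\lambda}\,S\Big(\frac{\alpha_i+\lambda}{\beta_0+\lambda}\Big)$$
satisfies $1/2\le(\alpha_i+\lambda)q(\lambda)\le3/2$ for $\lambda\ge0$. Put $\tilde d_i=\alpha_i^{3/2}\|q(A^*A)^2A^*\tilde f\|$. This number is computed with $O(\delta^{-\nu})$ applications of the resolvent at $\beta_0$. For all $i$,
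$$\tfrac14d_1(\alpha_i)\le\tilde d_i\le\tfrac94d_1(\alpha_i).\tag{14}$$

Call $i$ *accepted* if $\tilde d_i\le5\delta$ or $\alpha_i\le\delta^2$. The rule returns $\alpha_j$, where $j\ge0$ is the smallest index such that all of $j,\dots,\max\{j,J\}$ are accepted. It tests the indices $0,\dots,J$ first, and goes beyond $J$ only until $j$ is found.

The rule performs $O(\delta^{-\nu}\ln(1/\delta))$ operations. All its parameters are at least $\min\{\beta_0,\alpha_j\}\ge\alpha_j\delta^\ell$. So it is a residual-free rule in $\mathcal C(\nu,\ell)$.

*The error.* Put $p_0=r/(1-r)\le2$. For $p\ge p_0$ we have $\Gamma_{r,\omega}(p)=r$ and $X_p\subset X_{p_0}$. We may therefore assume that $p\le p_0$, so that $\alpha_0\ge\delta^{2/(p+1)}$. Let $\rho$ be as in Lemma 1, put $\hat\alpha=(\delta/\rho)^{2/(p+1)}$, and let $\delta$ be so small that $\delta^2\le\hat\alpha$.

If $\alpha_i\le\hat\alpha$, then $d_1(\alpha_i)\le2\delta$ by (5) and (7), so $\tilde d_i\le5\delta$. Thus every accepted index has $\tilde d_i\le5\delta$, and (14) and (5) give
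$$M_1(\alpha_i)^{1/2}\le21\delta\qquad\text{for accepted }i.\tag{15}$$
If $j>0$, then $j-1$ is not accepted. Hence $\alpha_j\ge\min\{\alpha_0,\hat\alpha/2\}\ge c_0\delta^{2/(p+1)}$, and the second term of (6) is $O(\delta^{p/(p+1)})$.

Let $l$ be the first index $l\ge j$ such that $\alpha_l\le\hat\alpha$ or $l=\max\{j,J\}$. All of $j,\dots,l$ are accepted, and $\alpha_l\ge\min\{\alpha_j,\hat\alpha/2\}\ge c_0\delta^{2/(p+1)}$. We have
$$\|u^+_\alpha-u^+_{\alpha/2}\|^2=\sum_i\frac{\alpha^2\lambda_i^2\langle u_*,v_i\rangle^2}{(\alpha+\lambda_i)^2(\alpha+2\lambda_i)^2}\le\frac{M_1(\alpha)}\alpha .$$
Together with (15) this yields
$$e(\alpha_j)\le e(\alpha_l)+21\delta\sum_{i=j}^{l-1}\alpha_i^{-1/2}\le e(\alpha_l)+C\delta^{p/(p+1)} .$$
If $\alpha_l\le\hat\alpha$, then $e(\alpha_l)\le\rho\hat\alpha^{p/2}\le C\delta^{p/(p+1)}$. Otherwise $l\ge J$ and $\alpha_l<2h$, so (8) and (15) give
$$e(\alpha_l)\le C(h\delta^2)^{p/(2(p+2))}=C\delta^{p(2-r+\omega)/(p+2)} .$$
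The assertion follows from (6). □

If this rule is run with $\delta\ln(1/\delta)$ in place of $\delta$, it stays in the same class. It then has the same rates, up to a logarithmic factor, whenever $\|\tilde f-f\|/\delta$ is bounded. So the tolerance to an inexact noise level in Theorem 1 can be kept at no cost in the exponents.

## 6. Comparison of the rules

In the two corollaries we assume (S), and in the case $z=0$ we admit only residual-free rules.

**Corollary 1.** *If ${\rm R}\in\mathcal C(0,0)$ and $r_{\rm R}(2)\ge2/3$, then*
$$r_{\rm R}(p)\le\frac{4p}{3(p+2)},\qquad0<p\le2 .$$
*The grid version of R$'(1/2,2/3)$ attains equality for all these $p$ and every $b>0$.*

**Proof.** The number $r$ in Theorem 3 must equal $2/3$. Equality follows from Theorem 2, because $\gamma_{1/2,2/3}(p)=4p/(3(p+2))$. □

**Corollary 2.** *Let $0<p_1<p_2\le2$. The class $\mathcal C(\nu,\ell)$ contains a rule with error $O(\delta^{p/(p+1)})$ for all $u_*\in X_p$ and all $p\in[p_1,p_2]$ if and only if*
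$$\nu+\frac\ell2\ge\frac1{p_1+1}-\frac1{p_2+1}.$$
*For the whole range $p\in(0,2]$ the condition is $\ell+2\nu\ge4/3$.*

**Proof.** The equality $\Gamma_{r,\omega}(p)=p/(p+1)$ is equivalent to $1-r\le1/(p+1)\le1-r+\omega$. Necessity now follows from Theorem 3. Sufficiency follows from Theorem 4 with $r=p_2/(p_2+1)$, or with $r=2/3$ for the whole range. □

Under these assumptions a rule in $\mathcal C(0,0)$ is order-optimal for at most one $p\in(0,2]$. With $\nu=0$, the whole range requires $\ell\ge4/3$. For $\alpha\approx\delta^{2/3}$ this means a search down to $\delta^2$, which is the depth recommended in [1] for finding the smallest solution. With $\ell=0$, the whole range requires $\nu\ge2/3$.

**Table 1.** Exact exponents of the convergence rate on $X_p$.

| Rule | Exponent | $p=1/2$ | $p=1$ | $p=3/2$ |
|---|---|---|---|---|
| Order-optimal rule | $p/(p+1)$ | 0.333 | 0.500 | 0.600 |
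| R$'(1/2,2/3)$ | $4p/(3p+6)$ | 0.267 | 0.444 | 0.571 |
| A priori choice $\alpha=\delta^{2/3}$ | $p/3$ | 0.167 | 0.333 | 0.500 |
| R$'(2,2/3)$ | $7p/(27-3p)$ | 0.137 | 0.292 | 0.467 |
| R$'(8,2/3)$ | $19p/(111-27p)$ | 0.097 | 0.226 | 0.404 |

For $p<2$, formula (3) gives $\gamma_{k,s}(p)<p/3$ exactly when $4k-3s>3$. So the rules with $k=2$ and $k=8$ have a worse guaranteed rate than a choice that ignores the data. This does not contradict the good numerical results in [1], since the solutions in Theorem 2(b) have very long gaps in their singular expansions.

The combination with the monotone error rule proposed in [1] uses the residual, so for $z=0$ it is not covered by our lower bounds. Some rules with $k<1/2$ have exponents larger than $4p/(3(p+2))$. They involve fractional powers of $D_\alpha$, which are not among the operations of Definition 1.

## 7. Conclusion

The rules that take the largest solution of (2) converge on $X_p$, $0<p<2$, with the exact exponent (3), which is below the optimal one for every compact operator of infinite rank.

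Under condition (S), for residual-free rules or for inconsistent equations, we found all exponents attainable in the classes $\mathcal C(\nu,\ell)$. In $\mathcal C(0,0)$, no rule improves on R$'(1/2,2/3)$ without losing the rate $\delta^{2/3}$ for smooth solutions. Any further improvement needs a deeper search or more operations, and at the level of exponents $n$ operations are worth exactly a factor $n^2$ in depth.

We have not determined the best rates for randomized rules, or for operators that violate (S).
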